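# SEMILOCAL CONVERGENCE OF THE GAUSS–NEWTON METHOD FOR CONVEX COMPOSITE OPTIMIZATION WITH NONZERO RESIDUAL UNDER A LINEARIZED ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semilocal theorem of Li and Ng on the Gauss–Newton method for minimizing $h\circ F$ applies only when $F$ reaches the minimum set of the convex function $h$. We remove this restriction. We assume that $h$ is Lipschitz, that $F'$ satisfies an $L$-average Lipschitz condition on a ball, and that on this ball the shortest minimizer of each linearized problem has norm at most $\beta$ times the decrease it predicts. A new majorizing function then gives a convergence criterion that allows a residual of any size and reduces to that of Li and Ng when the residual is zero. For constant $\beta$ and $L$, shortest steps, and a sufficiently large ball, we prove quadratic convergence to a local minimizer if the initial objective value exceeds its infimum by less than $(\ln 3)/(\beta^2L)$. The same holds if the initially predicted decrease is below $1/(\beta^2L)$ and the step bound is below $2/(\beta L)$. Over all norms, the constants $\ln 3$, $1$, and $2$ are best possible.

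**Key words.** Gauss–Newton method, convex composite optimization, nonzero residual, majorizing function, error bound

**AMS subject classifications.** 49M15, 65K05, 90C30

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^v} f(x):=h(F(x)),\tag{1.1}$$

where $h:\mathbb R^m\to\mathbb R$ is convex, $F:\mathbb R^v\to\mathbb R^m$ is continuously differentiable, and both spaces carry arbitrary norms. Write $f_x(d):=h(F(x)+F'(x)d)$. The Gauss–Newton method, in the form given by Burke and Ferris [4], is the following.

**Algorithm A** $(\eta,\Delta,x_0)$. Fix $\eta\ge1$ and $\Delta\in(0,+\infty]$, and let $D_\Delta(x)$ be the set of minimizers of $f_x$ over $\|d\|\le\Delta$. Given $x_k$, set $x_{k+1}=x_k+d_k$, where

$$d_k\in D_\Delta(x_k),\qquad \|d_k\|\le\eta\, d(0,D_\Delta(x_k)).$$

If $0\in D_\Delta(x_k)$, the sequence is constant from then on.

Let $C=\operatorname{argmin}h$ and $\mathcal D(x)=\{d:F(x)+F'(x)d\in C\}$. Li and Ng [11] call $x_0$ quasi-regular if, for an increasing function $\beta$ and all $x$ in a ball about $x_0$,

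$$\mathcal D(x)\ne\emptyset,\qquad d(0,\mathcal D(x))\le\beta(\|x-x_0\|)\,d(F(x),C).\tag{1.2}$$

They assume Wang's $L$-average Lipschitz condition [17] and put $\xi=\eta\beta(0)d(F(x_0),C)$. Their main result [11, Theorem 4.1] gives convergence to a point $x^*$ with $F(x^*)\in C$, provided that $\xi\le\Delta$ and that

$$\phi_\alpha(t)=\xi-t+\alpha\int_0^tL(u)(t-u)\,du\tag{1.3}$$

has a zero not exceeding the radius of the ball. Here $\alpha$ is as in (4.1) below. This theorem extends [4, 13]. It was later developed under a weak Robinson condition [12], under majorant conditions [8], and with center conditions and restricted domains [1, 2].

All these results concern problems with *zero residual*, meaning that $\min f=\min h$. In $l_1$ or $l_\infty$ fitting this requires an exact fit. For a minimax problem the set $C$ is empty.

When the residual is not zero, local quadratic convergence is known near a strongly unique minimizer whose existence is assumed [6, 10, 18]. There are local results under sharpness for the proximally regularized method [7]. For least squares there are semilocal results with a linear rate [9].

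We give a semilocal theory with a quadratic rate that assumes neither a zero residual, nor the existence of a minimizer, nor that minimizers are isolated. Put

$$\tau(x)=\inf_d f_x(d),\qquad S(x)=\operatorname{argmin}f_x,\qquad g(x)=f(x)-\tau(x).$$

We take $h$ to be Lipschitz and replace (1.2) by

$$S(x)\neq\emptyset,\qquad d(0,S(x))\le\beta(\|x-x_0\|)\,g(x).\tag{1.4}$$

The theorem of Li and Ng reduces to the case $h=d(\cdot,C)$, and in that case (1.2) implies (1.4). Our results under (1.4) are as follows.

- Theorem 4.1 gives a criterion, for general $\beta(\cdot)$ and $L(\cdot)$, through a majorizing function defined by an integral equation. It allows any residual, and it becomes the criterion of [11] in the setting of that paper.
- Theorem 5.1 treats constant $\beta$ and $L$ on a ball of explicit radius. For $\eta=1$ it gives quadratic convergence to a local minimizer if
$$\beta^2L\,\bigl(f(x_0)-\inf f\bigr)<\ln3,$$
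and also if $\beta^2Lg(x_0)<1$ and $\beta L\Delta<2$. For comparison, [11, Theorem 5.1] requires a zero residual together with $\beta^2L\,d(F(x_0),C)\le1$.
- Section 6 shows that, over all norms, these three constants cannot be increased.

The difficulty is that $\tau$, which is constant in [11], now varies with $x$. The main step is Proposition 3.6, which compares $g$ with the true optimality gap.

Several tools are borrowed. The predicted decrease is a classical measure of stationarity [3], and the optimal value of a regularized subproblem is used in [15]. Pseudo-gradient fields come from critical point theory [5]. The descent estimate behind the constant $2$ is of the type used for equations by Mysovskikh [14] and by Polyak and Tremba [16], and no novelty is claimed for that constant when the residual is zero.

## 2. Preliminaries

Throughout, $h$ is Lipschitz with constant $1$; any other constant can be absorbed into the norm of $\mathbb R^m$. We allow $\inf h=-\infty$. The open ball with center $x$ and radius $r\in(0,+\infty]$ is $\mathbf B(x,r)$. We write $t^+=\max\{t,0\}$, and "increasing" means nondecreasing.

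**Definition 2.1** (see [17, 11]). Let $L$ be positive and increasing on $[0,r)$. We say that $F'$ satisfies the *$L$-average Lipschitz condition* on $\mathbf B(x_0,r)$ if

$$\|F'(x+d)-F'(x)\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|d\|}L(u)\,du\qquad\text{whenever }\|x-x_0\|+\|d\|<r.$$

By subdividing segments, one sees that $F'$ is then $L(t)$-Lipschitz on $\mathbf B(x_0,t)$ for each $t<r$. Set

$$E(t,s)=\int_0^sL(t+u)(s-u)\,du,$$

which equals $Ls^2/2$ when $L$ is constant. Taylor's formula and the Lipschitz property of $h$ give

$$|f(x+d)-f_x(d)|\le E(t,s)\qquad\text{if }\|x-x_0\|\le t,\ \|d\|\le s,\ t+s<r.\tag{2.1}$$

If $F'$ is $L$-Lipschitz on a ball, the bound $L\|d\|^2/2$ holds whenever $x$ and $x+d$ lie in that ball.

A point $x$ is *stationary* if $g(x)=0$, that is, if $0\in S(x)$. The directional derivative $f'(x;d)=h'(F(x);F'(x)d)$ is sublinear in $d$ and does not exceed $f_x(d)-f(x)$.

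**Lemma 2.2.** *If a sequence generated by Algorithm A converges to $x^*$, then $d_k\in S(x_k)$ for large $k$, the point $x^*$ is stationary, and $\tau(x_k)\to f(x^*)$.*

*Proof.* Since $d_k\to0$, eventually $\|d_k\|<\Delta$. Then $d_k$ is a local, hence global, minimizer of the convex function $f_{x_k}$. Now let $k\to\infty$ in $\tau(x_k)=f_{x_k}(d_k)\le f_{x_k}(d)$, with $d$ fixed. $\square$

## 3. Regularities

**Definition 3.1.** Let $\beta$ be positive and increasing on $[0,r)$. The point $x_0$ is *gap-regular with radius $r$ and bound $\beta$* if (1.4) holds for all $x\in\mathbf B(x_0,r)$.

The next proposition gives three sources of gap-regular points. Case (ii) includes strongly unique minimizers, where $f_{\bar x}(d)-f(\bar x)$ dominates a positive multiple of $\|d\|$ and $F'(\bar x)$ is therefore injective. It also allows manifolds of minimizers.

**Proposition 3.2.**

(i) *Suppose that (1.2) holds on $\mathbf B(x_0,r)$ and that $h-\min h\ge\mu\,d(\cdot,C)$ with $\mu>0$. Then $x_0$ is gap-regular with radius $r$ and bound $\beta/\mu$.*

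(ii) *Suppose that $F'$ is Lipschitz and of constant rank near $\bar x$, and that for some $\mu>0$,*
$$f_{\bar x}(d)\ge f(\bar x)+\mu\|F'(\bar x)d\|\qquad\text{for all }d.$$
*Then (1.4) holds with a constant $\beta$ on a neighborhood of $\bar x$.*

(iii) *Let $m=v+1$, let $\mathbb R^m$ carry the maximum norm, and let $h(y)=\max_iy_i$. Suppose that $h(F'(x_0)d)\ge\|d\|/\beta_0$ for all $d$, where $\beta_0>0$. Suppose also that $F'$ satisfies the $L$-average Lipschitz condition on $\mathbf B(x_0,r)$, with $\beta_0\int_0^rL\le1$. Then $x_0$ is gap-regular with radius $r$ and bound*
$$\beta(t)=\frac{\beta_0}{1-\beta_0\int_0^tL(u)\,du}.$$

*Proof.* (i) Here $S(x)=\mathcal D(x)$ and $g(x)=f(x)-\min h\ge\mu\, d(F(x),C)$.

(ii) Let $L$ be a Lipschitz constant of $F'$, and let $W$ be a complement of $\ker F'(\bar x)$. There is $\nu>0$ such that, for $x$ near $\bar x$, the range of $F'(x)$ is $F'(x)W$ and $\mu\|F'(x)w\|\ge\nu\|w\|$ on $W$.

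By the constant rank theorem, the fiber of $F$ through $\bar x$ is locally a manifold tangent to $\ker F'(\bar x)$, and the range of $F'$ is constant along it. So for $x$ near $\bar x$ this fiber contains a point $z\in x+W$, with $z\to\bar x$ as $x\to\bar x$. Put $\rho=\|x-z\|$. For $w\in W$,

$$f_x(z-x+w)\ge f_z(w)-L\rho\|w\|-\tfrac L2\rho^2\ge f(\bar x)+(\nu-L\rho)\|w\|-\tfrac L2\rho^2,$$

whereas $f_x(z-x)\le f(\bar x)+L\rho^2/2$. Suppose that $L\rho\le\nu/4$. Then $f_x$ has a minimizer $z-x+w$ with $\|w\|\le\rho/3$. Taking $w=x-z$ in the display gives $g(x)\ge\nu\rho/2$. Hence $\beta=3/\nu$ works.

(iii) Let $x\in\mathbf B(x_0,r)$ and $b=\beta(\|x-x_0\|)$. Then $h(F'(x)d)\ge\|d\|/b$ for all $d$. Let $\mathbf 1=(1,\dots,1)$. Applying this inequality to $\pm d$ shows that $F'(x)d=c\mathbf 1$ forces $d=0$ and $c=0$. The square system $F(x)+F'(x)d=c\mathbf 1$ therefore has a solution $(d^*,c)$, and

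$$f_x(d)=c+h(F'(x)(d-d^*))\ge c+\|d-d^*\|/b .$$

Thus $S(x)=\{d^*\}$ and $g(x)\ge\|d^*\|/b$. $\square$

**Lemma 3.3.** *Let $x_0$ be gap-regular with radius $r$ and bound $\beta$, and let $F'$ satisfy the $L$-average Lipschitz condition on $\mathbf B(x_0,r)$. Let $\|x-x_0\|\le t<r$, and let $d$ be a step of Algorithm A at $x$. Then*

$$\|d\|\le\eta\beta(t)\bigl(f(x)-f_x(d)\bigr)\le\eta\beta(t)g(x).\tag{3.1}$$

*If $y\in[x,x+d]$, $u=\|y-x\|$, and $t+u<r$, then*

$$f(y)\le f(x)-\frac{u}{\eta\beta(t)}+E(t,u).\tag{3.2}$$

*Proof.* If $d(0,S(x))\le\Delta$, then $d\in S(x)$ and $\|d\|\le\eta\,d(0,S(x))$, so (1.4) gives (3.1). Otherwise, scale a shortest element of $S(x)$ to length $\Delta$. Convexity gives

$$f(x)-f_x(d)\ge\frac{\Delta\, g(x)}{d(0,S(x))}\ge\frac{\Delta}{\beta(t)},$$

and (3.1) holds again. Inequality (3.2) follows from (3.1), the convexity of $f_x$, and (2.1). $\square$

For the rest of this section, $\beta$ and $L$ are positive constants, $B=\mathbf B(x_0,r)$, condition (1.4) holds on $B$, and $F'$ is $L$-Lipschitz on $B$.

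**Lemma 3.4.** *For $x,x'\in B$,*

$$\tau(x')\le\tau(x)+\beta Lg(x)\|x-x'\|+\tfrac L2\|x-x'\|^2.\tag{3.3}$$

*The functions $\tau$ and $g$ are locally Lipschitz on $B$. Along any $1$-Lipschitz curve in $B$, one has $|\dot\tau|\le\beta Lg$ almost everywhere.*

*Proof.* Let $d$ be a shortest element of $S(x)$. The vectors $F(x')+F'(x')(x+d-x')$ and $F(x)+F'(x)d$ differ in norm by at most $\frac L2\|x-x'\|^2+L\|x-x'\|\,\|d\|$. Together with (1.4), this gives (3.3).

By (3.3),

$$(1-\beta L\|x-x'\|)\,g(x)\le f(x)-\tau(x')+\tfrac L2\|x-x'\|^2 .$$

Fixing $x'$ shows that $g$ is locally bounded. The remaining assertions follow from (3.3) and the same inequality with $x$ and $x'$ exchanged. $\square$

We next construct a descent flow. Fix $\beta'>\beta$ and put $a'=\beta\beta'L$. Let $x\in B$ satisfy $g(x)>0$, and let $d$ be a shortest element of $S(x)$. Then $d\ne0$, and

$$f_y(d)-f(y)<-\|d\|/\beta'$$

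holds at $y=x$, hence for all $y$ near $x$. For these $y$ we have $f'(y;d/\|d\|)<-1/\beta'$. By sublinearity, a smooth partition of unity gives a smooth vector field $V$ on the open set $\{y\in B:g(y)>0\}$ with

$$\|V(y)\|\le1,\qquad f'(y;V(y))\le-1/\beta'.$$

The *trajectory* of $y$ is the maximal forward solution of $\dot y=V(y)$ in this open set. We say that it *ends at* $z$ if its lifetime is finite and it converges to $z\in B$. By maximality, such a $z$ is stationary. The trajectory of a stationary point is that point alone, and it ends there.

Along a trajectory, $\dot f\le-1/\beta'$. Lemma 3.4 then gives $|\dot\tau|\le-a'g\dot f$ almost everywhere. Since $g=f-\tau$,

$$\begin{aligned}
\frac{d}{dt}\bigl[(1+a'g)e^{-a'f}\bigr]&=a'e^{-a'f}(-\dot\tau-a'g\dot f)\ge0,\\
\frac{d}{dt}\bigl[(1-a'g)e^{a'f}\bigr]&=a'e^{a'f}(\dot\tau-a'g\dot f)\ge0 .
\end{aligned}\tag{3.4}$$

We record two consequences.

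**(A)** If $f\ge c$ on the trajectory of $y$, its lifetime is at most $\beta'(f(y)-c)$. If in addition $\|y-x_0\|+\beta'(f(y)-c)<r$, the trajectory ends within distance $\beta'(f(y)-c)$ of $y$.

**(B)** If $a'g(y)<1$, the second line of (3.4) gives $f\ge f(y)+\frac1{a'}\ln(1-a'g(y))$ on the trajectory of $y$. If $a'g(y)\le\frac12$, this lower bound is at least $f(y)-2g(y)$.

**Lemma 3.5.** *Each stationary point $\bar z\in B$ has an open neighborhood from which every trajectory ends at a point where $f=f(\bar z)$. In particular, $\bar z$ is a local minimizer of $f$.*

*Proof.* By (A), (B), and the continuity of $g$, we can choose $\rho>0$ with $\beta'L\rho\le1/6$ and $\mathbf B(\bar z,4\rho)\subseteq B$ such that the trajectory of each $y\in\mathbf B(\bar z,4\rho)$ ends within $2\beta'g(y)$ of $y$.

Let $z',z''\in\mathbf B(\bar z,4\rho)$ be stationary, with $t=\|z'-z''\|\le\rho$, and let $y$ be their midpoint. The convexity of $f_y$ and Taylor's formula give

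$$f(y)\le\tfrac12\bigl(f(z')+f(z'')\bigr)+Lt^2/8.$$

By (3.3), both $f(z')=\tau(z')$ and $f(z'')=\tau(z'')$ are at most $\tau(y)+\beta Lg(y)t/2+Lt^2/8$. Hence $g(y)\le\beta Lg(y)t/2+Lt^2/4$, and so $g(y)\le Lt^2/2$. There is therefore a stationary point within $\beta'Lt^2\le t/6$ of $y$. It lies within $2t/3$ of both $z'$ and $z''$.

Now let $z$ be stationary with $\|z-\bar z\|\le\rho$. Starting from the pair $\bar z,z$, insert such a point between every two consecutive points, and do this $n$ times. All points stay within $\rho\sum_{j\ge0}(2/3)^j=3\rho$ of $\bar z$, so each insertion is possible. The result is a chain of $2^n$ links of length at most $(2/3)^n\rho$. Applying (3.3) to each link gives

$$|f(z)-f(\bar z)|\le(8/9)^nL\rho^2/2 .$$

Thus $f(z)=f(\bar z)$. The set $\{y\in B:\|y-\bar z\|+2\beta'g(y)<\rho\}$ is the required neighborhood. Since $f$ decreases along trajectories, $f\ge f(\bar z)$ on it. $\square$

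Put $a=\beta^2L$. We call a number $\omega\in[0,+\infty)$ *admissible* if at least one of the following holds:

$$f\ge f(x_0)-\omega\ \text{ on }B,\qquad\text{or}\qquad a\,g(x_0)\le1-e^{-a\omega}.\tag{3.5}$$

The second alternative needs no lower bound on $f$ or $h$.

**Proposition 3.6.** *Let $\omega$ be admissible. Put $f_-=f(x_0)-\omega$ and*

$$\Omega=\{x\in B:\ \|x-x_0\|+\beta(f(x)-f_-)<r\}.$$

*If $x$ is joined to $x_0$ by a path in $\Omega$, then*

$$1+a\,g(x)\le e^{a(f(x)-f_-)}.\tag{3.6}$$

*In particular, $f(x)\ge f_-$.*

*Proof.* Let $\Gamma$ be the image of the path, a compact connected set. Choose first $\omega'>\omega$ close to $\omega$, and then $\beta'>\beta$ close to $\beta$, so that

$$\|y-x_0\|+\beta'\bigl(f(y)-f(x_0)+\omega'\bigr)<r\qquad\text{for all }y\in\Gamma.$$

Under the second alternative of (3.5), we can also require $a'g(x_0)\le1-e^{-a'\omega'}$. By the first alternative or by (B), we have $f\ge f(x_0)-\omega'$ on the trajectory of $x_0$. By (A), this trajectory ends at a point with some value $c_0\ge f(x_0)-\omega'$.

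Let $O_-$ be the set of points of $B$ whose trajectory meets $\{f<c_0\}$. For $c\ge c_0$, let $O_c$ be the set of points whose trajectory ends at a point with value $c$. These sets are pairwise disjoint. The set $O_-$ is open, by the continuity of $f$ and continuous dependence on initial values. Each $O_c$ is open as well: a trajectory ending at $z$ enters the neighborhood of $z$ given by Lemma 3.5, and so do all trajectories starting nearby.

By (A), these sets cover $\Gamma$. Since $\Gamma$ is connected and $x_0\in O_{c_0}$, we get $x\in O_{c_0}$. The first line of (3.4) now yields

$$(1+a'g(x))e^{-a'f(x)}\le e^{-a'c_0}\le e^{-a'(f(x_0)-\omega')}.$$

Let $\beta'\downarrow\beta$ and then $\omega'\downarrow\omega$. $\square$

**Lemma 3.7.** *If a sequence generated by Algorithm A lies in $B$ and converges to $x^*$, the convergence is Q-quadratic. If $x^*\in B$, then $x^*$ is a local minimizer of $f$.*

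*Proof.* Put $s_k=\|d_k\|$. For large $k$, Lemma 2.2 gives $f(x_{k+1})\le\tau(x_k)+Ls_k^2/2$. Using (3.3) with $x=x_{k+1}$ and $x'=x_k$, we obtain

$$(1-\beta Ls_k)\,g(x_{k+1})\le Ls_k^2.$$

By (3.1), eventually $s_{k+1}\le2\eta\beta Ls_k^2\le s_k/4$. Then $\|x_{k+1}-x^*\|\le\frac43s_{k+1}$ and $\|x_k-x^*\|\ge\frac23s_k$, so

$$\|x_{k+1}-x^*\|\le6\eta\beta L\|x_k-x^*\|^2.$$

The last assertion follows from Lemmas 2.2 and 3.5. $\square$

## 4. Convergence criterion

We return to functions $\beta$ and $L$ on $[0,r)$. We may assume that $g(x_0)>0$, since otherwise the algorithm does not move. Put

$$p_0=f(x_0)-\min_{\|d\|\le\Delta}f_{x_0}(d)\in(0,g(x_0)],\qquad \xi=\eta\beta(0)p_0 .$$

Let $\alpha>0$ satisfy

$$\frac1\alpha\le\frac1{\eta\beta(t)}+\int_0^tL(u)\,du\qquad\text{for }\xi\le t<r.\tag{4.1}$$

This is the condition imposed on $\alpha$ in [11]. Let $\delta\in[0,+\infty]$ be such that $\tau\ge\tau(x_0)-\delta$ on $\mathbf B(x_0,r)$. The choices $\delta=\tau(x_0)-\inf h$ and $\delta=+\infty$ are always allowed. Define

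$$\chi(t)=g(x_0)-\frac{\min\{t,\xi\}}{\eta\beta(0)}-\frac{(t-\xi)^+}{\alpha}+E(0,t).$$

Our majorizing function is the continuous solution $\psi$ on $[0,r)$ of

$$\psi(t)=\chi(t)+\min\Bigl\{\delta,\ \int_0^t\beta(u)L(u)\psi(u)\,du\Bigr\}.\tag{4.2}$$

It exists and is unique by successive approximation, because $\beta L$ is locally bounded and $\min\{\delta,\cdot\}$ is $1$-Lipschitz.

**Theorem 4.1.** *Let $h$ be convex and $1$-Lipschitz, let $\eta\ge1$, and let $\Delta\in(0,+\infty]$. Let $x_0$ be gap-regular with radius $r$ and bound $\beta$, and let $F'$ satisfy the $L$-average Lipschitz condition on $\mathbf B(x_0,r)$. With the notation above, suppose that there is a finite $t^*\in(0,r]$ such that*

$$\psi>0\ \text{ on }[0,t^*),\qquad \lim_{t\uparrow t^*}\psi(t)=0.\tag{4.3}$$

*Let $\{x_k\}$ be generated by Algorithm A. Put $t_0=0$, $t_1=\xi$, and $t_{k+1}=t_k+\|d_k\|$ for $k\ge1$. Then, for all $k$,*

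$$\|x_k-x_0\|\le t_k<t^*,\qquad g(x_k)\le\psi(t_k).\tag{4.4}$$

*The sequence converges to a stationary point $x^*$, with $\|x_k-x^*\|\le t^*-t_k$ and $f(x^*)=\lim_k\tau(x_k)$.*

*If $\beta$ and $L$ are bounded on $[0,t^*)$, the convergence is Q-quadratic. If $t^*<r$, this is the case, and $x^*$ is a local minimizer of $f$.*

*Proof.* By (4.2) and (4.3), the function $\psi-\chi$ is nonnegative and increasing on $[0,t^*)$. For $t\le\xi$ we have $\chi(t)\ge E(0,t)$. Hence (4.3) forces $\xi<t^*$.

Let $x(t)$ be the piecewise affine curve with $x(t_k)=x_k$. It is $1$-Lipschitz, because $\|d_0\|\le\xi$ by (3.1). We prove by induction on $k\ge1$ that

$$t_k<t^*,\qquad f(x(t))\le\tau(x_0)+\chi(t)\quad\text{for }0\le t\le t_k.\tag{4.5}$$

For $k=1$, convexity and (2.1) give

$$f(x(t))\le f(x_0)-\frac t\xi\,p_0+E(0,t)=\tau(x_0)+\chi(t).$$

Assume (4.5), and put $G(t)=g(x(t))$. For $t\le t_k$, Lemma 3.4 applies on each ball $\mathbf B(x_0,t')$ with $t<t'<r$, with the constants $\beta(t')$ and $L(t')$. Since monotone functions are continuous almost everywhere,

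$$\Bigl|\frac d{dt}\tau(x(t))\Bigr|\le\beta(t)L(t)G(t)\qquad\text{for almost every }t\le t_k.$$

Together with (4.5) and the choice of $\delta$, this gives

$$G(t)\le\chi(t)+\tau(x_0)-\tau(x(t))\le\chi(t)+\min\Bigl\{\delta,\int_0^t\beta LG\Bigr\}.$$

Subtracting (4.2), we get $(G-\psi)^+(t)\le\int_0^t\beta L\,(G-\psi)^+$. By Gronwall's lemma, $G\le\psi$ on $[0,t_k]$. This proves (4.4) for the index $k$, and (3.1) gives

$$\|d_k\|\le\eta\beta(t_k)\psi(t_k).\tag{4.6}$$

Let $0\le u\le\|d_k\|$ with $t_k+u<t^*$. Since $t_k\ge\xi$, condition (4.1) gives

$$\chi(t_k+u)-\chi(t_k)=u\Bigl(\int_0^{t_k}L-\frac1\alpha\Bigr)+E(t_k,u)\ge-\frac u{\eta\beta(t_k)}+E(t_k,u).\tag{4.7}$$

As $\psi-\chi$ is increasing, (4.6) and (4.7) imply $\psi(t_k+u)\ge E(t_k,u)$. If $t_{k+1}\ge t^*$, letting $u\uparrow t^*-t_k$ would contradict (4.3). Hence $t_{k+1}<t^*$. By (3.2), (4.7), and (4.5),

$$f(x(t_k+u))\le f(x_k)+\chi(t_k+u)-\chi(t_k)\le\tau(x_0)+\chi(t_k+u).$$

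This completes the induction.

It follows that $\sum_{j\ge k}\|d_j\|\le t^*-t_k$, so the sequence converges with the stated bound. The remaining assertions follow from Lemmas 2.2 and 3.7. The latter is applied on $\mathbf B(x_0,t^*)$, or on a slightly larger ball if $t^*<r$. $\square$

*Remark 4.1.* Theorem 4.1 contains the convergence criterion of [11, Theorem 4.1]. Assume the hypotheses of that theorem for a convex function $\tilde h$, not necessarily Lipschitz, with minimum set $C$. Let $r_\alpha^*$ be the smaller zero of (1.3). Take $h=d(\cdot,C)$, $r=r_\alpha^*$, and $\delta=0$.

Then $\tau=0$ on the ball, $p_0=g(x_0)$, and $\psi=\phi_\alpha/\alpha$ on $[\xi,r)$. So (4.3) holds with $t^*=r_\alpha^*$, and $f(x^*)=0$ means that $F(x^*)\in C$. Moreover, $d(0,\mathcal D(x_0))\le\Delta$, and for $k\ge1$,

$$d(0,\mathcal D(x_k))\le-\phi_\alpha(t_k)/\phi_\alpha'(t_k)\le\xi\le\Delta .$$

Here we used (4.1), (4.4), and the fact that $-\phi_\alpha/\phi_\alpha'$ decreases on $[0,r_\alpha^*)$ [11, Lemma 2.4]. By induction, Algorithm A generates the same sequences for $h$ and for $\tilde h$.

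The termwise comparison with Newton's iterates for $\phi_\alpha$, also proved in [11], relies on $\tau$ being constant. We do not claim it in general.

*Remark 4.2.* With $\delta=+\infty$, the residual does not enter (4.3). For example, if $\beta$ and $L$ are constant, $\eta=1$, and $\alpha=\beta$, then $\psi(t)=g(x_0)e^{\beta Lt}-t/\beta$. This function has a zero when $\beta^2Lg(x_0)\le1/e$. The next section improves on this by means of Proposition 3.6.

## 5. Special cases and applications

### 5.1. Kantorovich type

**Theorem 5.1.** *Let $h$ be convex and $1$-Lipschitz. Let $x_0$ be gap-regular with radius $r$ and constant bound $\beta$, and let $F'$ be $L$-Lipschitz on $\mathbf B(x_0,r)$, where $L>0$. Put $a=\beta^2L$, let $\omega$ be admissible in the sense of (3.5), and set*

$$s=\min\Bigl\{\Delta,\ \ \eta\beta\bigl(f(x_0)-\inf h\bigr),\ \ \eta\beta\,\frac{e^{a\omega}-1}{a}\Bigr\}.$$

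*Suppose that*

$$q:=\frac{\eta\beta Ls}{2}<1,\qquad R:=\frac{\eta\beta\omega}{1-q}<r.\tag{5.1}$$

*Then every sequence generated by Algorithm A satisfies*

$$\|d_k\|\le s,\qquad f(x_{k+1})\le f(x_k)-\frac{1-q}{\eta\beta}\|d_k\|,\qquad\sum_{k=0}^\infty\|d_k\|\le R,$$

*and converges Q-quadratically to a local minimizer of $f$.*

*Proof.* Let $f_-$ and $\Omega$ be as in Proposition 3.6. Since $\beta\omega\le R<r$, we have $x_0\in\Omega$. If $\omega=0$, then (3.6) gives $g(x_0)=0$, and Lemma 3.5 finishes the proof. Assume $\omega>0$, and note that $(1-q)/(\eta\beta)=\omega/R$.

Parametrize the polygon through the iterates by arc length as $x(l)$, with $x_k=x(l_k)$. Suppose that the polygon up to $x_k$ lies in $\Omega$, that $l_k\le R$, and that $f(x_k)\le f(x_0)-\omega l_k/R$. This is true for $k=0$.

By (3.6), $g(x_k)\le(e^{a\omega}-1)/a$. Also $g(x_k)\le f(x_0)-\inf h$. Hence $\|d_k\|\le s$ by (3.1).

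Let $l\in[l_k,l_{k+1}]$ with $l<r$, and put $u=l-l_k\le s$. By (3.2),

$$f(x(l))\le f(x_k)-\frac u{\eta\beta}+\frac L2u^2\le f(x_k)-\frac{\omega u}R\le f_-+\omega\Bigl(1-\frac lR\Bigr).\tag{5.2}$$

Since $\beta\omega\le R$, it follows that

$$\|x(l)-x_0\|+\beta\bigl(f(x(l))-f_-\bigr)\le l+\beta\omega\Bigl(1-\frac lR\Bigr)\le\max\{R,l\}<r.$$

So the polygon up to $x(l)$ lies in $\Omega$. Proposition 3.6 gives $f(x(l))\ge f_-$, and then (5.2) gives $l\le R$.

Thus $[l_k,l_{k+1}]$ contains no point of $(R,r)$, which forces $l_{k+1}\le R$. Taking $l=l_{k+1}$ completes the induction and proves the three estimates. The sequence converges to a point of $\mathbf B(x_0,r)$, and Lemma 3.7 applies. $\square$

**Corollary 5.2.** *Let $h$, $x_0$, $\beta$, and $L$ be as in Theorem 5.1, with $r=+\infty$. Each of the following conditions implies Q-quadratic convergence of Algorithm A to a local minimizer of $f$:*

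(a) *$\eta\beta L\Delta<2$, and either $f$ is bounded below or $\beta^2Lg(x_0)<1$;*

(b) *$\eta^2\beta^2L\,(f(x_0)-\inf h)<2$;*

(c) *$\beta^2L\,(f(x_0)-\inf f)<\ln(1+2/\eta^2)$;*

(d) *$\beta^2Lg(x_0)<2/(2+\eta^2)$.*

*Conditions (b)–(d) allow every $\Delta$. A finite $r$ suffices if it exceeds the corresponding $R$ in (5.1).*

*Proof.* In (b), (c), and the first case of (a), take $\omega=f(x_0)-\inf f$. In (d) and the second case of (a), define $\omega$ by $e^{-a\omega}=1-ag(x_0)$. Then $(e^{a\omega}-1)/a=g(x_0)/(1-ag(x_0))$. In each case $q<1$. $\square$

### 5.2. Minimax problems and local convergence

In the next corollary, regularity is checked at the initial point only. The function $h$ has no minimum, so the results of [11] do not apply.

**Corollary 5.3.** *In the setting of Proposition 3.2(iii), let $L$ be constant, $r=1/(\beta_0L)$, and $\eta=1$. Suppose that $\zeta:=\beta_0^2Lg(x_0)<1/3$. Then, for every $\Delta$, Algorithm A converges Q-quadratically to a local minimizer $x^*$ of $\max_iF_i$, and*

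$$\|x^*-x_0\|\le\frac{1-(1-3\zeta)^{1/3}}{\beta_0L}.$$

*Proof.* If $\zeta=0$, use Lemma 3.5 on a smaller ball. Otherwise put $w(t)=1-\beta_0Lt$, so that $\beta=\beta_0/w$. Take $\alpha=\beta_0$ and $\delta=+\infty$. Then (4.1) holds with equality, and (4.2) becomes $(w\psi)'=-w^2/\beta_0$ with $\psi(0)=g(x_0)$. Therefore

$$\psi=\frac{3\zeta-1+w^3}{3\beta_0^2Lw}.$$

The first zero of $\psi$ is the stated bound, which is less than $r$. Theorem 4.1 applies. $\square$

**Corollary 5.4.** *Under the hypotheses of Proposition 3.2(ii), for each $\eta\ge1$ there is a neighborhood of $\bar x$ from which Algorithm A, with any $\Delta$, converges Q-quadratically to a local minimizer of $f$.*

*Proof.* The same $r$, $\beta$, and $L$ serve for all $x_0$ near $\bar x$. By Lemma 3.4, $g(x_0)\to g(\bar x)=0$ as $x_0\to\bar x$. If $\omega$ is defined by $e^{-a\omega}=1-ag(x_0)$, then $q$ and $R$ tend to $0$ uniformly in $\Delta$. Theorem 5.1 applies. $\square$

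## 6. Examples

For $K\ge1$, put $H_K(t)=\max_{|c|\le K}(ct-c^2/2)$. This function is convex and $K$-Lipschitz, and its derivative is $1$-Lipschitz. It satisfies $H_K(t)\le t^2/2$, with equality for $|t|\le K$.

The first example shows that the condition $\beta^2Lg(x_0)<1$ cannot be relaxed, however large the finite radius $r$ may be.

*Example 6.1.* Let $r=K$ and $x_0=0\in\mathbb R$. Give $\mathbb R^2$ the norm $K|y_1|+|y_2|$, and define

$$F(x)=(x,\,-x^2/2),\qquad h(y)=\max\{1-y_1,\ y_2+H_K(y_1-1)\}.$$

Both $h$ and $F'$ are $1$-Lipschitz, and

$$f_x(d)=\max\{1-x-d,\ -x^2/2-xd+H_K(x+d-1)\}.$$

At $d=0$ the second entry is at most $\frac12-x$, so $f(x)=1-x$ for all $x$. For $|x|<K$, the second entry has the unique minimizer $d=1$, where both entries equal $-x$.

Hence $S(x)=\{1\}$ and $g(x)=1$ on $\mathbf B(0,r)$. Thus $\beta=L=1$ and $\beta^2Lg(x_0)=1$, but $f$ has no stationary point.

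The second example shows that the constants $2$, $2$, and $\ln(1+2/\eta^2)$ in Corollary 5.2(a)–(c) are best possible for every $\eta\ge1$.

*Example 6.2.* Fix $0<\varepsilon<2/\eta^2$. For $t\ge\varepsilon$, let

$$T(t)=t+1-(1+\varepsilon)e^{t-\varepsilon}.$$

This function is decreasing, and $T(\varepsilon)=0$. Define $b>\varepsilon$ by $b-T(b)=2/\eta^2$. Then $b\to\ln(1+2/\eta^2)$ as $\varepsilon\to0$. Let $Z$ equal $0$ on $[0,\varepsilon]$, $T$ on $[\varepsilon,b]$, and $T(b)$ on $[b,\infty)$.

Take equally spaced points $\varepsilon=c_0<\dots<c_n=b$, with $n$ so large that $\sigma:=e^{c_1-c_0}-1\le\varepsilon$. Put

$$e_i(t)=T(c_i)+t-c_i-1+e^{c_i-t}.$$

Define $C^1$ functions $\theta_0,\dots,\theta_{n+1}$ on $\mathbb R$ as follows.

- Let $\theta_0=e_0$ on $[c_0,\infty)$ and $\theta_0=0$ on $(-\infty,c_0]$.
- For $1\le i\le n$, let $\theta_i=e_i$ on $[c_{i-1},\infty)$ and $\theta_i'(t)=-(\sigma+t-c_{i-1})^+$ for $t\le c_{i-1}$.
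- Let $\theta_{n+1}(t)=t$.

These functions are piecewise $C^2$, with $\theta_i'\le1$ and $|\theta_i'|+|\theta_i''|\le1+2\varepsilon$.

Give $\mathbb R^2$ the $l_1$-norm and $\mathbb R^{n+2}$ the maximum norm. For $x=(u,w)$, set

$$P(x)=w+H_1(u),\qquad F_i=\theta_i\circ P,\qquad h(y)=\max\{y_0,\dots,y_{n+1},T(b)\}.$$

The derivative $P'$ has norm $1$ everywhere and is $1$-Lipschitz. Hence $F'$ is Lipschitz with $L=1+2\varepsilon$.

Write $\lambda_i(t;z)=\theta_i(t)+\theta_i'(t)(z-t)$. With $t=P(x)$ and $z=t+P'(x)d$, we have

$$f_x(d)=\max\bigl\{T(b),\ \max_i\lambda_i(t;z)\bigr\}.$$

We claim that

$$\lambda_i(t;Z(t))\le Z(t)\qquad\text{for all }i\text{ and all }t\ge0.\tag{6.1}$$

This is clear for $i=n+1$, and for $i=0$ when $t\le\varepsilon$. On the interval where $\theta_i=e_i$, direct substitution gives

$$\lambda_i(t;T(t))=T(t).\tag{6.2}$$

There (6.1) follows from $Z\ge T$ and $\theta_i'\le1$. In the remaining case, $1\le i\le n$ and $0\le t\le c:=c_{i-1}$. Since $\theta_i$ is concave and nonincreasing on $(-\infty,c]$ and $Z(c)\le Z(t)\le t$,

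$$\lambda_i(t;Z(t))\le\lambda_i(c;Z(t))\le\lambda_i(c;Z(c))=Z(c)\le Z(t).$$

This proves (6.1).

Next, $f_x\ge Z(t)$ everywhere when $t=P(x)\ge0$. For $t\le\varepsilon$ this comes from $\theta_0$, and for $t\ge b$ from the constant $T(b)$. For $t\in[c_{i-1},c_i]$, the lines $\lambda_{i-1}(t;\cdot)$ and $\lambda_i(t;\cdot)$ both satisfy (6.2). The first has nonnegative slope and the second has nonpositive slope, so their maximum is at least $T(t)=Z(t)$.

Consequently $\tau(x)=Z(t)$ for $t\ge0$. From (6.1) and $\theta_i'\le1$ we get $\theta_i(t)\le t$, so $f(x)=t$. Every $d$ with $z=Z(t)$ lies in $S(x)$, and because of $\theta_{n+1}$, every $d\in S(x)$ has $z\le Z(t)$. Therefore

$$d(0,S(x))=t-Z(t)=g(x).$$

For $t\le0$, the functions $\theta_0,\dots,\theta_n$ are constant and nonpositive, with $\theta_0=0$. There $f(x)=g(x)=0$. Thus (1.4) holds on all of $\mathbb R^2$ with $\beta=1$, and $\inf f=0$.

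Now let $\Delta\ge2/\eta$ and

$$x_0=\Bigl(\frac1\eta,\ b-\frac1{2\eta^2}\Bigr).$$

Then $P(x_0)=b$ and $P'(x_0)=(1/\eta,1)$. The step $d_0=(-2/\eta,0)$ gives $z=T(b)$ and has norm $\eta\,d(0,S(x_0))$, so Algorithm A may take it. This step changes the sign of the first coordinate. By symmetry, the algorithm may return to $x_0$ and cycle forever between two nonstationary points.

In this example

$$\eta^2\beta^2L\bigl(f(x_0)-\inf h\bigr)=2(1+2\varepsilon),\qquad \beta^2L\bigl(f(x_0)-\inf f\bigr)=(1+2\varepsilon)b,$$

and $\eta\beta L\Delta=2(1+2\varepsilon)$ when $\Delta=2/\eta$. Letting $\varepsilon\to0$ proves the assertion.

## 7. Conclusion

For Lipschitz $h$ and under the error bound (1.4), the semilocal analysis of the Gauss–Newton method does not require the inclusion $F(x)\in C$, or any of its linearizations, to be solvable. The majorizing function (4.2) extends the criterion of Li and Ng to residuals of any size. For constant $\beta$ and $L$, the constants in Corollary 5.2(a)–(c) are best possible.

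Three limitations remain. Condition (1.4) forces a quadratic local rate, so it excludes the nonzero-residual least squares problems on which the method converges only linearly. Example 6.2 uses the $l_1$-norm, and larger constants may be valid for a particular norm. Finally, for $\eta=1$ and unrestricted $\Delta$, we have shown only that the best constant in a criterion on $\beta^2Lg(x_0)$ alone lies between $2/3$ and $1$.
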